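# The Computational Price of Parameter Fusion in Optimal Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trees with linear leaves describe how a treatment effect varies across subgroups, and fusing coefficients across leaves lets small subgroups share information. Fusion also couples the leaves, so the fused optimal tree of Xie, Giorgio and Wang (2026) is fitted by mixed-integer optimization. We determine how much of the gain from fusion a polynomial-time method can keep. Consider $n$ subjects, $p$ regressors, and a bounded number of splitting variables per leaf. In large samples, each leaf adds about $p/n$ to the risk without fusion, and as little as $1/n$ with fusion and exhaustive search. We show that the polynomial-time price is $\sqrt p/n$. A new algorithm attains this rate under a within-subgroup eigenvalue condition and adapts to the unknown amount of fusion. Under a bipartite planted clique conjecture, no polynomial-time estimator improves on it by a power of $n$, even in a randomized trial with uniform covariates. When the average leaf has fewer subjects than regressors, fusion does not improve the polynomial-time rate exponent at all, although it can square the minimax risk. The ordinary planted clique conjecture gives the same lower bound on part of the parameter range.

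## 1 INTRODUCTION

### 1.1 Motivation and Challenges

Subgroup analysis asks which patients respond to a treatment. A tree answers with explicit rules, but a separate regression in every leaf quickly exhausts a clinical sample. Xie, Giorgio and Wang (2026) address this problem with the fused optimal causal tree, which jointly selects a partition and a set of equalities among leaf coefficients. They solve the problem by mixed-integer optimization (MIO), observe that dynamic programming methods do not accommodate their fusion constraints, and leave an efficient algorithm as future work.

This raises the question of whether the statistical gain from fusion can be had without exhaustive search. There are two challenges.

(1) *The subgroups and the shared coefficients determine each other.* Given the shared coefficients, dynamic programming finds the best tree. Given the tree and its fusion pattern, pooled regression estimates the coefficients. When neither is known, an algorithm must decide which candidate subgroups to pool before it can estimate any of them well.

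(2) *Hardness of the optimization problem would not settle the question.* An efficient estimator might match the risk of the fused tree without approximating its objective, and without being a tree. A lower bound must cover such estimators, on random samples from the model.

### 1.2 Our Solution and Contributions

Suppose the $L$ leaves form $m$ groups, and two leaves in the same group differ in at most $s$ of their $p$ coefficients. Write
$$\psi(k,D)=\min\{kD/n,\ \sqrt{k/n}\}.$$
This is the cost of fitting $k$ regressions, each with $D$ coefficients of bounded $\ell_1$-norm. Under the conditions of Section 4, the best worst-case risks are as follows, up to subpolynomial factors.

| Setting | Risk |
|---|---|
| No fusion | $\psi(L,p)$ |
| **Fusion, polynomial time** | $\psi(m,p)+\psi(L,s+\sqrt p)$ |
| Fusion, unlimited time | $\psi(m,p)+\psi(L,s+1)$ |

The outer rows follow from standard arguments. The middle row is our contribution, and it has two parts.

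**A polynomial-time algorithm that shares information across leaves:** Testing whether two subgroups have the same regression costs $\sqrt p$ degrees of freedom, whereas estimating a regression costs $p$. We combine such tests with dynamic programming to attain the middle rate without knowing $m$ or $s$ (Theorem 4.1). No minimum leaf size or separation between groups is needed.

**A matching lower bound for all polynomial-time estimators:** We convert a planted biclique instance into a randomized trial. One side of the biclique encodes the splitting variables, and the other encodes the shared coefficients (Theorem 4.4). For example, when $L\asymp p\asymp\sqrt n$ and there are only two distinct coefficient vectors, fused least squares has risk about $n^{-1/2}$. The best polynomial-time risk is about $n^{-1/4}$, which an unfused tree already attains.

### 1.3 Related Literature

Risk bounds for optimal trees are developed by Donoho (1997), Chatterjee and Goswami (2021), and Xu, Ghosh and Tan (2026). For linear leaves, Xie et al. (2026) prove a bound of order $Lp/n$ up to logarithms, which does not depend on the amount of fusion. Diakonikolas, Li and Voloshinov (2020) give a fast algorithm with error of order $Lp/n+\sqrt{L/n}$, again up to logarithms. None of these bounds gains from equalities between leaves.

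Shared coefficients appear in partial structural change models, where Bai and Perron (2003) alternate between dynamic programming and least squares. Li and Li (2026) obtain minimax bounds for pairwise fusion in multitask regression. Their tasks are observed, whereas our subgroups must be found.

The closest algorithmic ideas come from mixed regression with batches. Kong et al. (2020) compare batches by split-sample inner products. Jain et al. (2023) compare gradients with those of a reference batch and output a list of candidates. We use both ideas. In our problem the candidate subgroups overlap, and most follow no linear model, so the pooling step needs a different construction and analysis.

Our lower bound follows the program of Berthet and Rigollet (2013). Its conversion of edges into Gaussian variables is due to Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Its linear transformation step and the bipartite conjecture come from Brennan and Bresler (2020).

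## 2 PROBLEM SETUP

We observe $n$ independent copies of $(X,Z,Y)$. Here $X\in[-1,1]^d$ contains the splitting variables, $Z\in[-1,1]^p$ contains the regressors, and $d,p$ are at most a fixed power of $n$. The model is
$$Y=f^*(X,Z)+\epsilon,\qquad f^*(X,Z)=\sum_\ell \mathbf 1\{X\in A_\ell\}\,\gamma_\ell^\top Z,\qquad \|\gamma_\ell\|_1\le1, \tag{1}$$
with $\mathbb E[e^{t\epsilon}\mid X,Z]\le e^{\sigma^2t^2/2}$ for all $t$. The causal tree of Xie et al. corresponds to $Z=(1,T,X,TX)$ and $p=2d+2$. We code the treatment as $T=\pm1$. Their theory also assumes bounded regressors and bounded $\ell_1$-norms.

A *box* is an intersection of sets $\{x_j<b\}$ and $\{x_j\ge b\}$ that involves at most $h$ distinct coordinates. The sets $A_\ell$ are the leaves of a recursive binary partition whose nodes are boxes. Depth is unrestricted. Keeping $h$ fixed makes the unfused problem polynomial, so that any computational difficulty is due to fusion.

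Cut points are multiples of $n^{-3}$. If $X$ has bounded marginal densities, rounding arbitrary cut points to this grid affects no observation with probability $1-O(1/n)$.

Let $1\le m\le L\le n$ and $0\le s\le p$. We call $f^*$ **$(L,m,s)$-fused** if it has at most $L$ leaves, and these can be divided into at most $m$ groups with
$$\|\gamma_\ell-\gamma_{\ell'}\|_0\le s\quad\text{whenever $\ell,\ell'$ belong to the same group.}$$
The differing coordinates may depend on the pair of leaves.

Write $\mathbf 1_A=\mathbf 1\{X\in A\}$, $P(A)=\mathbb E\mathbf 1_A$, and $\Sigma_A=\mathbb E[\mathbf 1_AZZ^\top]$.

**Assumption 2.1 (Design).** For each box $A$ there is a known coordinate projection $\Pi_A$, of rank at most $q$, such that
$$\kappa^{-1}P(A)(I-\Pi_A)\preceq\Sigma_A\preceq\kappa P(A)I .$$

The projection allows splitting variables to be constant within a leaf. The matrices $\Sigma_A$ are unknown. Throughout, $h\ge2$, $q\ge2h+2$, $\kappa\ge h+2$ and $\sigma\ge1$ are fixed.

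For example, call the design a *uniform trial* if $X$ is uniform, $T$ is an independent uniform sign, and $Z$ is a subvector of $(1,T,X,TX)$. Assumption 2.1 then holds with $\Pi_A$ selecting $1$, $T$, and the terms $X_j,TX_j$ for the variables defining $A$.

## 3 METHODOLOGY

### 3.1 Reducing fusion to a dictionary

Suppose we have a polynomial-size dictionary containing a good coefficient vector for every true leaf. Dynamic programming can then select the tree and its coefficients on fresh data, at a cost of $O(\log n/n)$ per leaf. The dictionary may contain many bad vectors. Our task is to make sure that it also contains well-pooled estimates.

Split the sample into folds $0,\dots,4$ of size $\lfloor n/5\rfloor$, and let $P_r$ denote the average over fold $r$. With sufficiently large constants $C_1,C_2,C_3$, chosen in that order, set
$$\rho=\frac{\log n}{n},\qquad w_A=P_0\mathbf 1_A,\qquad \lambda_A=C_2\sqrt{\rho/w_A}.$$
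A box is *large* if $w_A\ge C_1p\rho$.

**Cells supply the coefficients that a box cannot identify.** A *cell* is a pair $c=(A,u)$, where $A$ is large and $u=\Pi_Au\in[-1,1]^p$ has entries in $n^{-1}\mathbb Z$. Write $w_c=w_A$ and $\lambda_c=\lambda_A$, and define
$$H_c^r=P_r[\mathbf 1_AZZ^\top]+w_c\Pi_A,\qquad b_c^r=P_r[\mathbf 1_AZY]+w_cu,\qquad \hat\gamma_c^r=(H_c^r)^\dagger b_c^r,$$
where $\dagger$ denotes the pseudoinverse. Let $\operatorname{soft}(\cdot,\lambda)$ be coordinatewise soft thresholding.

### 3.2 Screening, pooling and selecting the tree

**Algorithm 1 (Screen-and-Pool Tree).**

1. *Local fits.* For every box $A$, add to the dictionary a minimizer of $P_0[\mathbf 1_A(Y-\gamma^\top Z)^2]$ over $\|\gamma\|_1\le1$.

2. *Screening.* For every seed cell $o$ and every cell $c$ with $w_c\le w_o$, compute
$$\hat\delta_{oc}=\operatorname{soft}(\hat\gamma_c^0-\hat\gamma_o^0,\lambda_c),\qquad V_{oc}^r=b_c^r-H_c^r(\hat\gamma_o^r+\hat\delta_{oc}),\quad r=1,2.$$
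For $s'\in\{0,\dots,p\}$, call $c$ *$(o,s')$-compatible* if
$$\|\hat\delta_{oc}\|_1\le2\quad\text{and}\quad\langle V_{oc}^1,V_{oc}^2\rangle\le C_3w_c(s'+\sqrt p)\rho .$$

3. *Pooling.* For every $o$, $s'$ and $k\le L$, consider sets of at most $k$ compatible cells whose boxes are distinct leaves of a single tree with at most $L$ leaves. Choose such a set $\mathcal S$ maximizing $\sum_{c\in\mathcal S}w_c$, and compute
$$\hat\theta\in\arg\min_{\|\theta\|_1\le1}\sum_{c\in\mathcal S}Q_c(\theta+\hat\delta_{oc}),\qquad Q_c(\gamma)=\gamma^\top H_c^3\gamma-2\gamma^\top b_c^3 .$$

4. *Leaf corrections.* For every such $\hat\theta$ and every cell $c$, add to the dictionary the Euclidean projection of $\hat\theta+\operatorname{soft}(\hat\gamma_c^0-\hat\theta,\lambda_c)$ onto the unit $\ell_1$-ball.

5. *Selection.* Return the function $\hat f$ minimizing $P_4(Y-f)^2$ over trees with at most $L$ leaves and coefficient vectors from the dictionary.

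**Screening does not need to identify the true leaves.** A compatible cell may straddle many true subgroups. The test only certifies that its expected least-squares gradient is small at the seed's true coefficient vector, after the correction $\hat\delta_{oc}$. This suffices to control the bias from pooling.

**Every step takes polynomial time.** There are polynomially many boxes and cells, and the regressions are convex quadratic programs. In Step 5, the best tree on a box with a given leaf budget is either a single leaf or the best combination of a split and a division of the budget. This gives a dynamic program. Step 3 uses the same recursion with a second counter for the number of selected leaves.

## 4 THEORETICAL INVESTIGATION

### 4.1 Notations

The risk of an estimator is $\mathbb E\|\hat f-f^*\|_2^2$, where $\|\cdot\|_2$ is the $L_2$-norm under the law of $(X,Z)$. Let $\mathcal P(L,m,s)$ be the set of laws satisfying (1) and Assumption 2.1 with an $(L,m,s)$-fused regression function.

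A *polynomial-time estimator* is a randomized polynomial-time algorithm whose output can be evaluated in polynomial time. The output need not be a tree. For lower bounds we consider efficiently computable parameter sequences satisfying, for some fixed $c_0>0$,
$$n^{c_0}\le L\le\min\{d,n^{1-c_0}\},\qquad n^{c_0}\le p\le2d+2,\qquad m\ge2. \tag{2}$$

### 4.2 Theoretical results

#### 4.2.1 Risk bound for the Screen-and-Pool Tree

**Theorem 4.1 (Polynomial-time upper bound).** *If $f^*$ is $(L,m,s)$-fused and Assumption 2.1 holds, Algorithm 1 satisfies*
$$\mathbb E\|\hat f-f^*\|_2^2\le C\log n\,\big\{\psi(m,p)+\psi(L,s+\sqrt p)\big\}.$$
*Without Assumption 2.1, its risk is still at most $C\log n\sqrt{L/n}$.*

For bounded $m$ and $s$, the first bound is at most of order $(p+L\sqrt p)\log n/n$. It improves on the unfused rate $Lp/n$ by a factor of $\min\{L,\sqrt p\}$, apart from the logarithm.

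#### 4.2.2 Lower bound for polynomial-time estimators

Call a sequence of testing problems *hard* if no randomized polynomial-time test has both error probabilities tending to zero. Both conjectures below refer to any sequence of sizes tending to infinity.

**Conjecture 4.2 (Bipartite planted clique; the $k$-part version in Brennan and Bresler, 2020, Conjecture 2.3).** Let $M$ and $N$ be polynomially related. Under the null, $G\in\{\pm1\}^{M\times N}$ has independent uniform entries. Its rows are divided into $k_1$ known blocks of equal size. Under the alternative, one row per block and $k_2$ columns are chosen uniformly, and the entries where they meet are set to $+1$. The problem is hard if $k_1=o(\sqrt M)$ and $k_2=o(\sqrt N)$.

**Conjecture 4.3 (Planted clique).** For fixed $\delta>0$, it is hard to distinguish $G(N,1/2)$ from the same graph with a uniformly placed clique of size $k\le N^{1/2-\delta}$.

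**Theorem 4.4 (Polynomial-time lower bound).** *Assume (2) and fix $\varepsilon>0$.*

*(i) Under Conjecture 4.2, no polynomial-time estimator has worst-case risk $O(n^{-\varepsilon}\psi(L,\sqrt p))$ over $\mathcal P(L,2,0)$. This holds even for uniform trials with binary outcomes and $h=2$.*

*(ii) Suppose also that $L^2\le\min\{p,n/L\}$. There is a constant $t=t(\varepsilon,c_0)$ such that, under Conjecture 4.3, no polynomial-time estimator has this worst-case risk over $\mathcal P(L,2t+1,0)$ when $h\ge t+1$.*

In part (i) with $p=2d+2$, the hard instances have $f^*=T\tau(X)/2$, where $\tau$ is the conditional treatment effect. The lower bound therefore also applies to estimating $\tau$.

#### 4.2.3 Comparison with the fused optimal tree

The following benchmark uses standard techniques.

**Proposition 4.5 (Unlimited computation).** *For every design, least squares over all $(L,m,s)$-fused functions of the form (1) has risk at most $C\log n\,\{\psi(m,p)+\psi(L,s+1)\}$. Under (2), every estimator has worst-case risk at least $C^{-1}\{\psi(m,p)+\psi(L,s+1)\}$ over $\mathcal P(L,m,s)$.*

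**Corollary 4.6 (Optimal polynomial-time rate).** *Assume (2) and Conjecture 4.2, and let $\Psi=\psi(m,p)+\psi(L,s+\sqrt p)$. Over $\mathcal P(L,m,s)$, Algorithm 1 has worst-case risk $O(\Psi\log n)$. For every $\varepsilon>0$, no polynomial-time estimator has worst-case risk $O(n^{-\varepsilon}\Psi)$.*

If $n\le Lp$, then $\Psi\asymp\sqrt{L/n}=\psi(L,p)$. Fusion then gives efficient estimators no polynomial improvement in worst-case risk. In this regime the upper bound needs no design assumption.

If $n\ge Lp^2$, then $\Psi\asymp(mp+Ls+L\sqrt p)/n$. Algorithm 1 is minimax up to a logarithm when $s\ge\sqrt p$ or $L/m\le\sqrt p$. When both conditions fail by polynomial factors, exhaustive search is polynomially better than every efficient method.

A gap also follows from Conjecture 4.3 alone. Take $L=\lfloor n^{1/3}\rfloor$, $p=d=\lceil n^{2/3}\rceil$ and $s=0$. For sufficiently large constants $m$ and $h$, no efficient estimator attains $O(n^{-1/3-\varepsilon})$, while fused least squares attains $O(n^{-1/2}\log n)$.

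## 5 DISCUSSION

Parameter fusion can be combined with dynamic programming at a price of $\sqrt p$ degrees of freedom per leaf. Under Conjecture 4.2, no efficient method can reduce this price by a polynomial factor. This identifies when the exhaustive search behind a fused optimal tree has statistical value.

The results have several limits. The running time of Algorithm 1 has a large exponent, and its output need not have exactly equal coefficients. The lower bounds require $L\le d$ and at least two groups. They use binary outcomes, so they leave open the case of noise independent of the covariates. Finally, the optimal polynomial-time rate without Assumption 2.1 remains open when $n>Lp$.

## References

Bai, J. and Perron, P. (2003). Computation and analysis of multiple structural change models. *Journal of Applied Econometrics*.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

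Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*. arXiv:2005.08099.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*.

Diakonikolas, I., Li, J. and Voloshinov, A. (2020). Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.

Donoho, D. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*.

Jain, A., Sen, R., Kong, W., Das, A. and Orlitsky, A. (2023). Linear regression using heterogeneous data batches. arXiv:2309.01973.

Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. *ICML*.

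Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xie, Z., Giorgio, J. and Wang, J. (2026). Efficient subgroup analysis via optimal trees with global parameter fusion. *AISTATS*. arXiv:2602.04077.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

## A Proof of the Theoretical Results

### A.1 Notations and Definitions

Unsubscripted norms are Euclidean or operator norms, and $P$ also denotes expectation over a fresh observation. Constants $C$ depend only on the fixed parameters and may change between lines. We take $n$ sufficiently large.

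"With high probability" (w.h.p.) means with probability at least $1-n^{-a}$. The fixed exponent $a$ is large enough that all of the polynomially many events used below hold together with probability at least $1-1/n$. Our estimators are bounded, so the complement adds $O(1/n)$ to their risk. Inverse-polynomial numerical precision suffices for the convex programs and sampling steps.

We use three standard facts.

*Bernstein's inequality.* Let $g,g'$ be functions of $(X,Z)$ with $|g|\le b$, $Pg^2\le v$ and $|g'|\le4$. If $U=gg'$ or $U=g(g'+\epsilon)$, then $\mathbb E|U|^j\le j!\,C^jvb^{j-2}$ for $j\ge2$. Hence, with probability at least $1-2e^{-x}$,
$$|(P_r-P)U|\le C\big(\sqrt{vx/n}+bx/n\big). \tag{3}$$

*Matrix Chernoff inequality* (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$. Let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb ES$. For $x\ge\mu_+$,
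$$\mathbb P\{\lambda_{\min}(S)\le\mu_-/2\}\le De^{-\mu_-/(8R)},\qquad \mathbb P\{\lambda_{\max}(S)\ge x\}\le D(e\mu_+/x)^{x/R}. \tag{4}$$

*Soft thresholding.* If $|\hat x-x|\le\lambda$, then $\operatorname{soft}(\hat x,\lambda)$ lies between $0$ and $x$, and
$$|\operatorname{soft}(\hat x,\lambda)-x|\le\min\{|x|,2\lambda\}. \tag{5}$$

### A.2 Lemmas

The first two lemmas hold for every design.

**Lemma A.1.** *Let $\mathcal G$ be a finite class of functions bounded by $3$, independent of fold $r$. Put $\mathcal L_f=(Y-f)^2-(Y-f^*)^2$. W.h.p., for all $f\in\mathcal G$,*
$$\big|P_r\mathcal L_f-\|f-f^*\|_2^2\big|\le\tfrac12\|f-f^*\|_2^2+C\,\frac{\log|\mathcal G|+\log n}{n}.$$
*For a deterministic class, the same holds for the full-sample average $P_n$.*

*Proof.* We have $\mathcal L_f=2(f^*-f)\{(f^*-f)/2+\epsilon\}$ and $P\mathcal L_f=\|f-f^*\|_2^2$. Apply (3), a union bound, and the arithmetic-geometric mean inequality. ∎

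**Lemma A.2.** *W.h.p., for every true leaf $A=A_\ell$, the local fit $\tilde\gamma$ from Step 1 satisfies*
$$(\tilde\gamma-\gamma_\ell)^\top\Sigma_A(\tilde\gamma-\gamma_\ell)\le C\big(\sqrt{P(A)\rho}+\rho\big).$$

*Proof.* Let $v=\tilde\gamma-\gamma_\ell$, so $\|v\|_1\le2$. Optimality gives $v^\top P_0[\mathbf 1_AZZ^\top]v\le2v^\top P_0[\mathbf 1_AZ\epsilon]$. Therefore
$$v^\top\Sigma_Av\le4\max_j|P_0[\mathbf 1_AZ_j\epsilon]|+4\max_{j,j'}|(P_0-P)[\mathbf 1_AZ_jZ_{j'}]|.$$
Apply (3) to each entry. ∎

The next three lemmas use Assumption 2.1.

**Lemma A.3.** *W.h.p., every box that is not large has $P(A)\le2C_1p\rho$, and every cell $c=(A,u)$ satisfies*
$$P(A)/2\le w_c\le2P(A),\qquad K^{-1}w_cI\preceq H_c^r\preceq Kw_cI\quad(r=0,1,2,3),$$
*where $K$ depends only on $\kappa$.*

*Proof.* By scalar Chernoff bounds, boxes with $P(A)<C_1p\rho/2$ are not large, and all other boxes have $w_A\in[P(A)/2,2P(A)]$.

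For a box of the latter kind, the matrix $\mathbf 1_AZZ^\top+P(A)\Pi_A$ has norm at most $2p$. Its mean lies between $\kappa^{-1}P(A)I$ and $2\kappa P(A)I$. Since $nP(A)/p\ge C_1\log n/2$, inequality (4) bounds its fold average above and below by constant multiples of $P(A)I$. Replacing $P(A)\Pi_A$ by $w_A\Pi_A$ changes these bounds by at most a factor of two. ∎

We work on this event, which depends only on the covariates. The *true cell* of a large leaf $A_\ell$ is $(A_\ell,u)$, where $u$ is $\Pi_{A_\ell}\gamma_\ell$ rounded to the grid. Thus $\|u-\Pi_{A_\ell}\gamma_\ell\|\le\sqrt q/n$.

**Lemma A.4.** *Let $c$ be the true cell of leaf $\ell$, and let $r\le3$. For any vector $e$ not depending on the outcomes in fold $r$, w.h.p.*
$$|e^\top(\hat\gamma_c^r-\gamma_\ell)|\le C\|e\|\sqrt{\rho/w_c}.$$
*In particular, $\|\hat\gamma_c^0-\gamma_\ell\|_\infty\le\lambda_c/2$ for sufficiently large $C_2$.*

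*Proof.* With $A=A_\ell$ and $H=H_c^r$,
$$\hat\gamma_c^r-\gamma_\ell=H^{-1}P_r[\mathbf 1_AZ\epsilon]+w_cH^{-1}(u-\Pi_A\gamma_\ell).$$
The second term has norm at most $K\sqrt q/n$. Condition on all covariates and on the other folds. Since $P_r[\mathbf 1_AZZ^\top]\preceq H$, the inner product of $e$ with the first term is sub-Gaussian with variance proxy at most $Ce^\top H^{-1}e/n\le C\|e\|^2/(nw_c)$. ∎

Now fix a true cell $o$, and let $\gamma_o$ be the coefficient vector of its leaf. For a cell $c=(A,u)$ with $w_c\le w_o$, define
$$\gamma'_c=\gamma_o+\hat\delta_{oc},\qquad U_c=\mathbf 1_AZ(Y-Z^\top\gamma_c'),\qquad g_c=PU_c+w_c(u-\Pi_A\gamma_c').$$
The vectors $\gamma_c'$ and $g_c$ depend on the data only through fold $0$, and
$$b_c^r-H_c^r\gamma_c'=g_c+(P_r-P)U_c. \tag{6}$$
Put $\nu=(s+\sqrt p)\rho$.

**Lemma A.5.** *W.h.p., the following hold.*

*(a) Every $(o,s)$-compatible cell satisfies $\|g_c\|^2\le Cw_c\nu$.*

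*(b) Every true cell in the same group as $o$, with $w_c\le w_o$, is $(o,s)$-compatible.*

*Proof.* Fix $c$ with $w_c\le w_o$ and $\|\hat\delta_{oc}\|_1\le2$, and write $V^r=V^r_{oc}$. By (6),
$$V^r-g_c=(P_r-P)U_c-H_c^r(\hat\gamma_o^r-\gamma_o).$$
Let $e$ be independent of fold $r\in\{1,2\}$. We have
$$|f^*-Z^\top\gamma_c'|\le4,\qquad P(\mathbf 1_AZ^\top e)^2\le2\kappa w_c\|e\|^2,\qquad |Z^\top e|\le\sqrt p\,\|e\|.$$
Apply (3) to the first term, and Lemma A.4 with the vector $H_c^re$ to the second. This gives
$$|e^\top(V^r-g_c)|\le C\|e\|\Big(\sqrt{w_c\rho}+\sqrt p\,\rho+w_c\sqrt{\rho/w_o}\Big)\le\eta\|e\|,\qquad \eta=C\sqrt{w_c\rho},$$
because $p\rho\le w_c\le w_o$.

For $r=1$, use this with $e=g_c$ and with each coordinate vector. The latter choices give $\|V^1\|\le\|g_c\|+\sqrt p\,\eta$. For $r=2$, use it with $e=V^1$. Since
$$\langle V^1,V^2\rangle-\|g_c\|^2=\langle V^1-g_c,g_c\rangle+\langle V^1,V^2-g_c\rangle,$$
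we obtain
$$\big|\langle V^1,V^2\rangle-\|g_c\|^2\big|\le2\eta\|g_c\|+\sqrt p\,\eta^2\le\tfrac12\|g_c\|^2+3\sqrt p\,\eta^2. \tag{7}$$
Together with the definition of compatibility, this proves (a).

For (b), let $c$ be the true cell of leaf $\ell$, and put $\delta=\gamma_\ell-\gamma_o$. This vector is $s$-sparse and has $\ell_1$-norm at most $2$. Since $\lambda_o\le\lambda_c$, Lemma A.4 and (5) give
$$\|\hat\delta_{oc}\|_1\le2,\qquad\|\hat\delta_{oc}-\delta\|^2\le4s\lambda_c^2.$$
Moreover,
$$g_c=(\Sigma_A+w_c\Pi_A)(\delta-\hat\delta_{oc})+w_c(u-\Pi_A\gamma_\ell),$$
so $\|g_c\|^2\le Cw_c(s+1)\rho$. By (7), the cell passes the test when $C_3$ is sufficiently large. ∎

### A.3 Proof of Theorem 4.1

Let $E$ be the smallest value of $\|f-f^*\|_2^2$ over functions that use the true partition and coefficient vectors from the dictionary. The class searched in Step 5 is independent of fold $4$ and has log-cardinality $O(L\log n)$. By Lemma A.1, w.h.p.
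$$\|\hat f-f^*\|_2^2\le3E+CL\rho. \tag{8}$$
Lemma A.2 and the Cauchy–Schwarz inequality give
$$E\le C(\sqrt{L\rho}+L\rho). \tag{9}$$
This proves the claim for arbitrary designs.

Now impose Assumption 2.1. By Lemmas A.2 and A.3, each leaf that is not large contributes at most $C\sqrt p\,\rho$ to $E$.

Consider a group $a$ with $k_a\ge1$ large leaves, and let $w^{(a)}$ be the sum of their weights. Take as seed $o$ the true cell of its heaviest leaf. Let $\mathcal S$ and $\hat\theta$ be the outputs of Step 3 for $(o,s,k_a)$, and put $\bar w=\sum_{c\in\mathcal S}w_c$. By Lemma A.5(b), the true cells of this group form a feasible set. Hence $\bar w\ge w^{(a)}$.

Let $v=\hat\theta-\gamma_o$. Since $\gamma_o$ is feasible in the pooled regression, optimality, Lemma A.3 and (6) give
$$K^{-1}\bar w\|v\|^2\le2\Big\langle\sum_{c\in\mathcal S}g_c,\,v\Big\rangle+2\Big\langle(P_3-P)\sum_{c\in\mathcal S}U_c,\,v\Big\rangle .$$
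Lemma A.5(a) bounds the first sum:
$$\Big\|\sum_{c\in\mathcal S}g_c\Big\|\le C\sum_{c\in\mathcal S}\sqrt{w_c\nu}\le C\sqrt{k_a\bar w\nu}.$$
The set $\mathcal S$ is independent of fold $3$, and its boxes are disjoint with total probability at most $2\bar w$. Thus (3) bounds every coordinate of the second sum by $C\sqrt{\bar w\rho}$, w.h.p. Also $\|v\|_1\le\min\{2,\sqrt p\|v\|\}$. Solving the resulting inequality yields
$$\bar w\|v\|^2\le C\big(k_a\nu+\min\{p\rho,\sqrt{\bar w\rho}\}\big).$$
Multiplying by $w^{(a)}/\bar w\le1$, we get
$$w^{(a)}\|v\|^2\le C\big(k_a\nu+\min\{p\rho,\sqrt{w^{(a)}\rho}\}\big). \tag{10}$$

Let $c$ be the true cell of a large leaf $\ell$ in this group. Outside a set of at most $s$ coordinates, $\gamma_\ell-\hat\theta$ equals $-v$. By Lemma A.4 and (5),
$$\|\hat\theta+\operatorname{soft}(\hat\gamma_c^0-\hat\theta,\lambda_c)-\gamma_\ell\|^2\le4s\lambda_c^2+\|v\|^2.$$
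The projection in Step 4 cannot increase this distance. As $\Sigma_{A_\ell}\preceq2\kappa w_cI$, the leaf contributes at most $C(s\rho+w_c\|v\|^2)$ to $E$.

Sum over leaves and groups, using (10), $\sum_ak_a\le L$ and $\sum_aw^{(a)}\le1$. The result is
$$E\le C\big(L(s+\sqrt p)\rho+\min\{mp\rho,\sqrt{m\rho}\}\big).$$
Insert the smaller of this bound and (9) into (8). ∎

### A.4 Proof of Theorem 4.4

We first describe the reduction used in both parts. Let $G$ be a sign matrix with rows indexed by $(\ell,u)\in[L_0]\times[d_0]$ and with $N\le n/L_0$ columns, where $d_0\le n$. Its entries equal $+1$ when $u\in R_\ell$ and the column belongs to $S$. All other entries are independent uniform signs. The sets $R_\ell$ and $S$ are hidden, and $|S|\le\sqrt N$. Under the null, every $R_\ell$ is empty.

Divide $[-1,1]$ into grid intervals $I_1,\dots,I_{L_0}$, each of uniform probability between $1/(2L_0)$ and $2/L_0$. Let $W\in[-1,1]^N$ be an efficiently samplable vector with $\mathbb EWW^\top\preceq I$. Let $P_\varnothing$ be the law under which $X_1,W,T,Y,\xi_1,\dots,\xi_{d_0}$ are independent, $X_1$ is uniform, and $T,Y,\xi_u$ are uniform signs. Define
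$$\alpha=\frac1{\log n},\qquad\beta=\sqrt{\frac{\alpha L_0}{n}},\qquad\mu(W)=\alpha^2\beta\sum_{j\in S}W_j .$$
Since $\beta|S|\le1$, the coefficients of $\mu$ have $\ell_1$-norm at most $\alpha^2=o(1)$.

**Lemma A.6.** *From $G$, one can generate in polynomial time a sample within $o(1)$, in total variation, of $n$ independent draws from the law whose density with respect to $P_\varnothing$ is*
$$\prod_{u\in R_\ell}\big(1+YT\xi_u\,\mu(W)\big)\qquad\text{on }\{X_1\in I_\ell\}. \tag{11}$$

*Proof.* Let $\varphi$ be the standard normal density. Replace each entry $+1$ of $G$ by an $N(\alpha,1)$ draw. Replace each entry $-1$ by a draw with density proportional to $(2\varphi(x)-\varphi(x-\alpha))_+$.

The function $2\varphi(x)-\varphi(x-\alpha)$ is negative only for $x>(\log2)/\alpha$, so its negative part has mass $e^{-\Omega(\log^2n)}$. A uniform sign is therefore mapped to $N(0,1)$, up to this total variation error. We may treat the rows as independent vectors
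$$z_{\ell u}\sim N\big(\alpha\mathbf 1_S\,\mathbf 1\{u\in R_\ell\},\,I_N\big).$$

Draw $(X_{i1},W_i,T_i,Y_i)$ from $P_\varnothing$ for $i\le n$. Let $B_\ell$ be the matrix with rows $W_i^\top$ for those $i$ with $X_{i1}\in I_\ell$. Apply (4) with $R=N\le n/L_0$, $\mu_+\le2n/L_0$ and $x=\beta^{-2}$. It shows that $\beta\|B_\ell\|\le1$ for every $\ell$, with probability $1-o(1)$. On this event, set
$$y_{\ell u}=\beta B_\ell z_{\ell u}+(I-\beta^2B_\ell B_\ell^\top)^{1/2}z'_{\ell u},$$
using fresh standard normal vectors $z'_{\ell u}$.

Given the variables drawn from $P_\varnothing$, all coordinates $y_{\ell u,i}$ are independent normals with unit variance. Their means are $\alpha^{-1}\mu(W_i)\mathbf 1\{u\in R_\ell\}$, which are at most $1$ in absolute value.

Draw a sign $\zeta_{iu}$ whose conditional mean is $\alpha y_{\ell u,i}$ clipped to $[-1,1]$. Clipping changes the expectation by $e^{-\Omega(\log^2n)}$. Up to total variation $o(1)$, these signs are therefore conditionally independent with means $\mu(W_i)\mathbf 1\{u\in R_\ell\}$. Setting $\xi_{iu}=Y_iT_i\zeta_{iu}$ gives (11). ∎

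In both parts, $X_{1+u}$ is $\xi_u$ times an independent uniform variable on $[0,1]$. A split at zero then reveals $\xi_u$. Fix $0<\delta<\min\{\varepsilon,c_0\}/4$, and put
$$N_*=\min\{\lfloor p/4\rfloor,\lfloor n/L\rfloor\},\qquad\Delta=n^{-3\delta}\psi(L,\sqrt p).$$
Note that $L\sqrt{N_*}/n\asymp\psi(L,\sqrt p)$ and $\Delta\ge1/n$. Suppose an estimator contradicts the theorem. Its risk is then $o(\Delta)$, and clipping its output to $[-1,1]$ preserves this bound.

**Part (i).** Choose
$$N=N_*,\qquad k=\lfloor n^{-\delta}\sqrt N\rfloor,\qquad L_0=\lfloor n^{-\delta}L\rfloor,\qquad d_0=\lfloor L/4\rfloor.$$
Conjecture 4.2 applies with $M=L_0d_0$, $k_1=L_0$ and $k_2=k$, because $L_0=o(d_0)$. Under its alternative, $R_\ell=\{u_\ell\}$ and $|S|=k$.

Take $W$ uniform on $[-1,1]^N$ and place it in the last $N$ coordinates of $X$. Fill the unused coordinates with independent uniform variables. There is room because $1+d_0+N\le d$. Let $Z$ consist of $p$ entries of $(1,T,X,TX)$ that include $TW$.

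Averaging (11) over $Y$ gives $1$, so the design is a uniform trial under both hypotheses. Under the null, $f^*=0$. Under the alternative,
$$f^*=T\xi_{u_\ell}\,\mu(W)\qquad\text{on }\{X_1\in I_\ell\}.$$
This tree has $2L_0\le L$ leaves, two splitting variables per leaf, and two distinct coefficient vectors. Binary outcomes satisfy the noise condition with $\sigma=1$. Both laws thus belong to $\mathcal P(L,2,0)$, and under the alternative
$$\|f^*\|_2^2=\frac{\alpha^4\beta^2k}{3}=\frac{\alpha^5L_0k}{3n}\ge\Delta .$$

Run the estimator on the sample from Lemma A.6. By Markov's inequality, $\|\hat f-f^*\|_2^2=o(\Delta)$ with probability $1-o(1)$ under either hypothesis. Estimate $P_\varnothing\hat f^2$ from $n^3$ simulated observations. By Chebyshev's inequality, the error is $o(\Delta)$ with probability $1-o(1)$.

The test that rejects when this estimate exceeds $\Delta/2$ runs in polynomial time and has vanishing error probabilities. This contradicts Conjecture 4.2.

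**Part (ii).** An ordinary planted clique may place several vertices in one block. We choose $W$ so that the resulting regression remains linear.

Let $N$ be the power of two in $(N_*/2,N_*]$, and set
$$t=\lceil1/\delta\rceil,\qquad k=\lfloor n^{-\delta}\sqrt N\rfloor,\qquad L_0=\lfloor2^{-t}L\rfloor,\qquad d_0=\lfloor\sqrt N\rfloor.$$
The assumption on $L$ gives $L\le3\sqrt N$, so $L_0d_0\le N$. Take a planted clique instance with $2N$ vertices and clique size $k$. Let $G$ be its signed adjacency matrix between $L_0d_0$ fixed vertices and $N$ other fixed vertices.

Under the alternative, the expected number of clique rows in a block is $\pi=d_0k/(2N)\in[n^{-\delta}/4,n^{-\delta}]$. The probability that some block has more than $t$ such rows is at most $L_0\pi^{t+1}=o(1)$. The counts $|S|$ and $\sum_\ell|R_\ell|$ are hypergeometric with diverging means $k/2$ and $L_0\pi$. By Chebyshev's inequality, with probability $1-o(1)$,
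$$\max_\ell|R_\ell|\le t,\qquad|S|\ge k/4,\qquad\#\{\ell:R_\ell\ne\emptyset\}\ge L_0\pi/(2t). \tag{12}$$
Condition on a clique satisfying (12).

Let $W$ be a uniformly random row of the $N\times N$ Walsh–Hadamard matrix. Let $Z$ be $TW$ padded with independent uniform signs, and pad $X$ with independent uniform variables. Under $P_\varnothing$, the vector $Z$ is independent of $X$ and $\mathbb EZZ^\top=I$. The density (11) is uniformly $1+o(1)$. Hence Assumption 2.1 holds with $\Pi_A=0$ under both hypotheses, and their $L_2$-norms agree up to a factor $1+o(1)$.

On $\{X_1\in I_\ell\}$, formula (11) gives
$$f^*=T\,F_j(\mu(W)),\qquad j=\sum_{u\in R_\ell}\xi_u,\qquad F_j(x)=\tanh(j\operatorname{artanh}x).$$
The coordinates of $W$ include the constant $1$ and are closed under multiplication. Linear forms in $W$ therefore form an algebra, in which the $\ell_1$-norm of the coefficients is submultiplicative.

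For $0\le j\le t$, write $F_j=O_j/(1+E_j)$, where $O_j$ and $1+E_j$ are the odd and even parts of $(1+x)^j$. Both $O_j(\mu)$ and $E_j(\mu)$ have coefficient norm at most $(1+\alpha^2)^t-1=o(1)$. Expanding the denominator as a geometric series shows that $F_j(\mu(W))$ is a linear form in $W$ with coefficient norm $o(1)$. The same holds for $F_{-j}=-F_j$.

Thus $f^*$ has the form (1). It has at most $2^tL_0\le L$ leaves, at most $t+1$ splitting variables per leaf, and at most $2t+1$ distinct coefficient vectors.

Finally, $|f^*|\ge|\mu(W)|$ whenever $R_\ell\neq\emptyset$ and $\xi_u=1$ for all $u\in R_\ell$. By (12),
$$P_\varnothing(f^*)^2\ge\frac{L_0\pi}{2t}\cdot\frac1{2L_0}\cdot2^{-t}\cdot\frac{\alpha^4\beta^2k}{4}\ge C^{-1}\alpha^5n^{-2\delta}\,\frac{L\sqrt N}{n}\ge\Delta .$$
The test from part (i) now contradicts Conjecture 4.3. ∎

### A.5 Proof of Proposition 4.5

For the upper bound we use Maurey's sampling argument (Pisier, 1981). Given an $(L,m,s)$-fused function $f$, choose a reference leaf in each group $a$ and call its coefficient vector $\theta_a$. Every leaf in that group has vector $\theta_a+\delta_\ell$, where $\|\delta_\ell\|_0\le s$ and $\|\delta_\ell\|_1\le2$.

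Fix $M\le n$. Replace $\theta_a$ by the average of $M$ independent draws from $\{0,\pm e_1,\dots,\pm e_p\}$ with mean $\theta_a$. Replace $\delta_\ell$ by the average of $n$ independent draws from $\{0\}\cup\{\pm2e_j:j\in\operatorname{supp}\delta_\ell\}$ with mean $\delta_\ell$.

The resulting function $\tilde f$ is bounded by $3$. At every point it has mean $f$ and variance at most $1/M+4/n$. It belongs to a finite class $\mathcal G$, not depending on $f$, with
$$\log|\mathcal G|\le C\log n\,\{L(s+1)+m\min(M,p)\}.$$
Apply Lemma A.1 to $\mathcal G$ and average over $\tilde f$. By Jensen's inequality, w.h.p. every fused $f$ satisfies
$$\tfrac12\|f-f^*\|_2^2\le P_n\mathcal L_f+\frac1M+C\rho\,\{L(s+1)+m\min(M,p)\}.$$
The least-squares estimator has $P_n\mathcal L_f\le0$. Taking the better of $M=n$ and $M=\lceil\sqrt{n/m}\rceil$ bounds its risk by $C\log n\,\{\psi(m,p)+L(s+1)/n\}$. Every fused function is also $(L,L,0)$-fused, so the same argument gives $C\log n\sqrt{L/n}$. Together these prove the upper bound.

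For the lower bound, use a uniform trial in which $Z$ contains $\lfloor p/4\rfloor$ terms $TX_j$ with $j\ne1$. Fix $k\le L$ and $1\le D\le p$. Split $X_1$ into $k$ intervals of probability between $1/(2k)$ and $2/k$. In each interval, give the same
$$D'=\min\{D,\lfloor p/4\rfloor,\lfloor\sqrt{n/k}\rfloor\}$$
terms coefficients $\pm b\sqrt{k/n}$, with freely chosen signs and a small constant $b\le1/2$. Let $Y=\pm1$ have conditional mean $f^*$.

Changing one of the $kD'$ signs gives a Kullback–Leibler divergence of at most $Cb^2$ between the sample laws. The corresponding changes in $f^*$ are orthogonal, each with squared norm of order $b^2/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator misses a constant fraction of the signs on average. Its worst-case risk is therefore at least a constant multiple of $kD'/n\asymp\psi(k,D)$.

Apply this with $(k,D)=(m,p)$, with $(L,s)$ if $s\ge1$, and with $(L,1)$. The last family has only two distinct coefficient vectors, so all three lie in $\mathcal P(L,m,s)$. Since $\psi(L,\cdot)$ is subadditive, the lower bound follows. ∎

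### A.6 Proof of Corollary 4.6

The upper bound is Theorem 4.1. Suppose a polynomial-time estimator has worst-case risk $O(n^{-\varepsilon}\Psi)$. Proposition 4.5 then gives $\psi(m,p)+\psi(L,s)=o(\Psi)$. By subadditivity, $\Psi\le2\psi(L,\sqrt p)$ for large $n$. Since $\mathcal P(L,2,0)\subseteq\mathcal P(L,m,s)$, this contradicts Theorem 4.4(i). ∎
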